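# The Price of Fast Step-size Increase on Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step-size rule should increase the step-size quickly on linear functions and converge quickly on the sphere. Chotard, Auger and Hansen computed the first rate for cumulative step-size adaptation; with the usual damping it is of order $1/n$. We determine how far it can be raised. We consider the $(1,\lambda)$-ES with any rotation-invariant rule that reads the ranked steps of the last $m$ iterations and changes the step-size little within that time. In high dimension, the divergence rate $\Delta\gg1/n$ on linear functions and the convergence rate $\varphi/n>0$ on the sphere satisfy
$$\varphi+\frac{n\Delta}{4\beta m}\le\frac{\gamma^2}{2}+o(1),$$
where $\beta$ and $\gamma$ are given by expected normal order statistics. Beyond $\Delta=(2\beta\gamma^2+o(1))\,m/n$, every such rule diverges geometrically on the sphere. For $1\ll m\ll\sqrt n$, an explicit rule attains the whole trade-off, constants included.

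**Keywords:** evolution strategies, step-size adaptation, CSA, evolution path, lower bounds

## 1 Introduction

The $(1,\lambda)$ evolution strategy (ES) minimizes $f:\mathbb R^n\to\mathbb R$ by drawing $\lambda$ Gaussian children around a parent and keeping the best one. The scale $\sigma$ of the Gaussian is the step-size. Cumulative Step-size Adaptation (CSA) [11] controls it through the length of a discounted sum of selected steps, with a cumulation parameter $c$ and a damping $d_\sigma$.

When $\sigma$ is much too small, a smooth function looks linear, and $\sigma$ has to grow. Chotard, Auger and Hansen [5] proved that, on linear functions, CSA satisfies
$$\frac1t\ln\frac{\sigma_t}{\sigma_0}\longrightarrow\frac{2(1-c)\,\mathbb E(\mathcal N_{1:\lambda})^2+c\,(\mathbb E(\mathcal N_{1:\lambda}^2)-1)}{2d_\sigma n}.\tag{1}$$
With $d_\sigma=1$, doubling the step-size therefore takes order $n$ iterations. Lowering $d_\sigma$ makes (1) as large as we like, so the relevant question is how large the rate can be for a rule that still minimizes the sphere function $\|x\|^2$.

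The two rates have been compared for particular rules, mainly by experiment, in [10,13]. For rules without cumulation, Touré, Auger and Hansen [15] showed that a positive rate on linear functions implies the existence of a rate on smooth scaling-invariant functions, leaving its sign open. Gissler [8] obtained the sign on quadratic functions for large damping and a small learning rate. The known limits on convergence, such as the optimality of scale-invariant step-sizes [3] and the bounds for comparison-based algorithms [7], do not involve the rate on linear functions. Approximate analyses on the sphere exist for CSA [2] and for self-adaptation [4], where Beyer observed that step-size fluctuations reduce progress. We know of no earlier bound that links the two rates over a general class of rules.

In this paper we show that a fast increase on linear functions forces such fluctuations, and we find their least possible cost. Section 2 defines the rules and gives preliminary estimates. Section 3 compares selection on linear and sphere functions with random selection. Section 4 derives the bound, Section 5 constructs a rule that attains it, and Section 6 is a summary.

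*Notations.* The population size $\lambda\ge2$ is fixed. We write $\mathcal N_{i:\lambda}$ for the $i$th smallest of $\lambda$ independent standard normal variables, $\nu_i=\mathbb E(\mathcal N_{i:\lambda})$ and $\gamma=-\nu_1>0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ may change from line to line, but never depend on $n$ or $m$. For random variables, $O(\cdot)$ and $o(\cdot)$ refer to the $L^p$ norm for each fixed $p<\infty$, with $n$ large enough in terms of $p$.

## 2 The $(1,\lambda)$-ES with a finite horizon

At iteration $t$ the children are $X_t+\sigma_t\xi_{t,i}$ for $1\le i\le\lambda$, with independent standard Gaussian vectors $\xi_{t,i}$. Ordering the children by increasing $f$-value gives the ranked steps $\xi_{t,1:\lambda},\dots,\xi_{t,\lambda:\lambda}$. The selected step is $\xi_t^\star=\xi_{t,1:\lambda}$, and $X_{t+1}=X_t+\sigma_t\xi^\star_t$. Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$.

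Fix $\kappa\in\{1,\dots,\lambda\}$, the number of ranked steps that the rule may read, and put
$$\Xi_t=(\xi_{t,1:\lambda},\dots,\xi_{t,\kappa:\lambda}),\qquad\beta=\sum_{i=1}^\kappa\nu_i^2 .$$
CSA has $\kappa=1$, and so $\beta=\gamma^2$.

**Definition 1.** A *rule with horizon $m$* is an update
$$\ln\sigma_{t+1}=\ln\sigma_t+G_t(\Xi_{t-m+1},\dots,\Xi_t).$$
Each $G_t$ is measurable and is unchanged when one orthogonal map is applied to all the vectors. We require $G_{t+m}=G_t$, which includes time-independent rules. The rule has *amplitude* $B$ if $|\ln(\sigma_t/\sigma_{t'})|\le B$ whenever $|t-t'|\le m$, whatever its inputs.

The initial values $X_0\ne0$, $\sigma_0>0$ and $(\Xi_t)_{t<0}$ are arbitrary and fixed. Throughout, $\eta=m/\sqrt n$.

*Preliminary results on linear functions.* On a linear function the $\Xi_t$ are i.i.d. By the law of large numbers, $t^{-1}\ln\sigma_t$ converges almost surely to $\Delta=m^{-1}\mathbb E\ln(\sigma_{2m}/\sigma_m)$, which is the same for all nonconstant linear functions. We normalize this rate as
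$$\alpha=\frac{n\Delta}{\beta m}.$$

CSA fits Definition 1 once its path is truncated and its increment is clipped. Let $1\ll m\ll\sqrt n$, let $c=L/m$ with $L$ fixed, and let $d_\sigma/c$ be bounded away from zero. Take $p=\sum_{j<m}\pi_j\xi^\star_{t-j}$ with $\pi_j\propto(1-c)^j$ and $\sum\pi_j^2=1$. Clip the increment $\frac{c}{2d_\sigma}(\|p\|^2/n-1)$ at $\pm\sqrt\eta/m$, so that the amplitude is $\sqrt\eta\to0$.

On a linear function, $\|p\|^2-n$ has mean $\gamma^2(\sum\pi_j)^2+O(1)$ and $L^4$ norm $O(\sqrt n)$. By the fourth moment bound, clipping changes the mean increment by a factor $1+O(\sqrt\eta)$. Hence
$$\Delta=(1+o(1))\,\frac{\gamma^2\tanh(L/2)}{d_\sigma n},\tag{2}$$
which approaches (1) for large $L$.

*Preliminary results on the sphere.* For $f(x)=\|x\|^2$ put
$$R_t=\|X_t\|,\qquad u_t=X_t/R_t,\qquad s_t=n\sigma_t/R_t,\qquad\rho_t=\ln(R_{t+1}/R_t).$$
The normalized convergence rates $\varphi^+$ and $\varphi^-$ are the upper and lower limits of $-(n/t)\ln R_t$ as $t\to\infty$. Thus $\varphi^+<0$ means geometric divergence.

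Part (ii) of the next lemma is the classical progress formula [4], with error terms.

**Lemma 1.** There are constants $C$, $c_0>0$ and $K_0\ge1$ such that, for large $n$ and conditionally on $\mathcal F_t$ with $s_t=s$:

(i) $|\mathbb E\langle\xi_{t,i:\lambda},u_t\rangle-\nu_i|\le Cs/\sqrt n$.

(ii) $-C(s^2/\sqrt n+s^4/n)\le n\mathbb E\rho_t-(s^2/2-\gamma s)\le Cs^2/\sqrt n$.

(iii) If $s\ge K_0$, both $\mathbb E\rho_t$ and $1-\mathbb Ee^{-2\rho_t}$ are at least $c_0\min(s^2/n,1)$.

(iv) $e^{-2\rho_t}\le1+Z_t/n$, where $Z_t\ge0$ is independent of $\mathcal F_t$ and $Z_t=O(1)$.

*Proof.* Drop the index $t$, put $r=s/n$, and write $\xi_i=\zeta_iu+\xi_i^\perp$ with $\xi_i^\perp\perp u$. The children are ranked by $\zeta_i+r(\|\xi_i\|^2-n)/2$. So $\langle\xi_{i:\lambda},u\rangle$ differs from the $i$th smallest $\zeta_j$ by at most $r\max_j|\|\xi_j\|^2-n|$. This gives (i).

We have $e^{2\rho}=1+x$ with $x=2r\zeta^\star+r^2\|\xi^\star\|^2$. Minimizing over real $r$ gives $1+x\ge\|\xi^{\star\perp}\|^2/\|\xi^\star\|^2$. Hence (iv) holds with $Z=n\max_i\zeta_i^2/\|\xi_i^\perp\|^2$.

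By (i) and $\mathbb E\|\xi^\star\|^2=n+O(\sqrt n)$, we have $n\mathbb Ex/2=s^2/2-\gamma s+O(s^2/\sqrt n)$. Also $0\le x-\ln(1+x)\le x^2/(1+x)$, and by (iv) the last term has mean at most $C(s^2+s^4)/n^2$. This gives (ii).

For large $s$, with probability at least $1/2$ all $|\zeta_i|\le s/8$ and all $\|\xi_i\|^2\ge n/2$. On this event $x\ge s^2/(4n)$. By (iv), the complement costs at most $C/n$ in either quantity of (iii), and this is absorbed when $K_0$ is large. ∎

By (iv) and independence, for $t\le n$,
$$(R_0/R_t)^2\le H_t:=\prod_{j<t}(1+Z_j/n)=1+O(t/n).\tag{3}$$
Moreover $R_{t+1}\ge\sigma_t\|\xi_t^{\star\perp}\|$, so $s_{t+1}\le e^Bn/\min_i\|\xi_{t,i}^\perp\|$. For fixed large $n$, the fourth moments of $s_t$ and $\rho_t$ are therefore bounded uniformly in $t$. In particular $\rho_t/t\to0$ almost surely, and $\varphi^\pm$ can be computed along any arithmetic progression. These moment bounds also give the integrability required in each use of the following lemma.

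**Lemma 2.** Let $(\Psi_j)$ be adapted to $(\mathcal G_j)$, with increments bounded in $L^2$. Suppose that $\mathbb E(\Psi_{j+1}-\Psi_j\mid\mathcal G_{j-J})\ge a$ for a fixed $J$ and all $j\ge J$. Then $\liminf\Psi_j/j\ge a$ almost surely.

*Proof.* Subtract these conditional means from the increments. Along each residue class modulo $J+1$, what remains is a martingale difference sequence bounded in $L^2$. Its averages tend to zero almost surely. ∎

## 3 Comparison with random selection

We study the iterations $0,\dots,2m-1$, which use $N=2\lambda m$ vectors. We assume that $\eta$ is small and that $r_t:=\sigma_t/R_0\le K/n$ for a constant $K$. In this section, constants may depend on $K$.

On the sphere, the children of iteration $t$ are ranked by the scores
$$z_{t,i}=\zeta_{t,i}+\omega_{t,i},$$
where
$$\zeta_{t,i}=\langle u_0,\xi_{t,i}\rangle,\qquad\omega_{t,i}=\sum_{k<t}r_k\langle\xi_k^\star,\xi_{t,i}\rangle+\frac{r_t}2\big(\|\xi_{t,i}\|^2-n\big).\tag{4}$$
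Setting all $r_t=0$ gives the ranking on the linear function $\langle u_0,\cdot\rangle$, so we treat both functions together.

Let $\Gamma$ be the Gram matrix of the $N$ vectors. We first express everything through $(\Gamma,z)$. Apply the Gram–Schmidt process to $u_0,\xi_{0,1},\xi_{0,2},\dots$ The resulting orthonormal frame is independent of the coefficients, hence of $(\Gamma,\zeta)$. We condition on the frame; all bounds below are uniform in it.

The vectors drawn before iteration $t$ are now determined by the corresponding entries of $(\Gamma,\zeta)$. By induction and (4), they are also determined by those of $(\Gamma,z)$. So every $\mathcal F_t$-measurable variable is a function of the entries of $(\Gamma,z)$ from iterations before $t$. On values of these entries that cannot occur, we set $r_t=r_0$ and extend any other such variable by zero. Then (4) defines $\omega$ for all $(\Gamma,z)$, and $\omega_{t,i}$ uses only scores from earlier iterations.

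*Random selection* is the law $Q$ under which $\Gamma$ is the Gram matrix of independent standard Gaussian vectors, still written $\xi_{t,i}$, and $z\in\mathbb R^N$ is an independent standard Gaussian vector. Put
$$T=\Gamma/n-I_N,\qquad\Lambda_0=\tfrac12(z^\top Tz-\operatorname{tr}T),\qquad\Lambda_1=\langle\omega,z\rangle .$$

**Lemma 3.** For every bounded measurable $F(\Gamma,z)$,
$$\big|\mathbb EF-\mathbb E_Q\big(F\,(1+\Lambda_0+\Lambda_1)\big)\big|\le C\|F\|_\infty\,\eta^2 .$$
Moreover $\mathbb E_Q\Lambda_0^2\le C\eta^2$ and $\mathbb E_Q\Lambda_1^2\le C(n\bar r)^2\eta^2$, where $\bar r=\sup_t\|r_t\|_\infty$. The last bound also holds for coefficients $r_t$ of either sign.

*Proof.* Direct computation gives
$$2\,\mathbb E_Q\Lambda_0^2=\mathbb E_Q\|Tz\|^2=\mathbb E\|T\|_F^2=N(N+1)/n\le C\eta^2 .$$
Under $Q$ the vector $\xi_{t,i}$ is independent of the past. Since $\|\sum_{k<t}r_k\xi_k^\star\|^2\le2m\bar r^2\|\Gamma\|$, we get $\mathbb E_Q\omega_{t,i}^2\le C\bar r^2mn$. Given $\Gamma$, the sum $\Lambda_1$ is a martingale. It is therefore centered, and $\mathbb E_Q\Lambda_1^2=\mathbb E_Q\|\omega\|^2\le C(n\bar r)^2\eta^2$.

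Given $\Gamma$, the true law of $\zeta$ is that of $\Gamma^{1/2}$ applied to the first $N$ coordinates of a uniform unit vector in $\mathbb R^n$. By Diaconis and Freedman [6], for $N\le n-4$ these coordinates are within total variation $2(N+3)/(n-N-3)$ of $\mathcal N(0,I_N/n)$. At a cost of $C\|F\|_\infty\eta^2$, we may thus take $\zeta\sim\mathcal N(0,I_N+T)$.

The map $z\mapsto z-\omega$ translates the scores of each iteration by a function of earlier scores. It is a bijection that preserves Lebesgue measure. The density $\mathcal L$ of $(\Gamma,z)$ with respect to $Q$ therefore satisfies
$$2\ln\mathcal L=-\ln\det(I_N+T)-(z-\omega)^\top(I_N+T)^{-1}(z-\omega)+\|z\|^2 .$$
Write $\Lambda=\Lambda_0+\Lambda_1$. If $\|T\|\le1/2$, then $(I_N+T)^{-1}\preceq I_N-T+2T^2$. Using also $\ln\det(I_N+T)\le\operatorname{tr}T$ and expanding, we obtain
$$\mathcal L-1\ge\ln\mathcal L\ge\Lambda-3\|\omega\|^2-3\|Tz\|^2 .$$
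Consequently the negative part of $\mathcal L-1-\Lambda$ is everywhere at most
$$3\|\omega\|^2+3\|Tz\|^2+(1+|\Lambda|)\mathbf 1_{\{\|T\|>1/2\}} .$$
By the Markov and Cauchy–Schwarz inequalities, this has $Q$-mean at most $C\eta^2$. As $\mathcal L-1-\Lambda$ has $Q$-mean zero, its $L^1(Q)$ norm is twice that of its negative part. ∎

We apply this to a rule with horizon $m$, amplitude $B\le1$ and $\Delta\ge0$. Group the iterations into blocks $\mathbf B_j=(\Xi_{jm},\dots,\Xi_{(j+1)m-1})$, and write $\ln(\sigma_{2m}/\sigma_m)=g(\mathbf B_0,\mathbf B_1)$. Following Gordin's martingale decomposition [9], define
$$\bar g=\mathbb E_Qg,\qquad h(\mathbf B_0)=\mathbb E_Q(g\mid\mathbf B_0)-\bar g,$$
$$W=g-h(\mathbf B_0)+h(\mathbf B_1),\qquad D=W-\bar g .$$
These are rotation invariant, so they are functions of $(\Gamma,z)$. We have $|h|\le2B$ and $|D|\le4B$. Under $Q$, the variable $D$ is centered given the first $m$ iterations. Put
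$$\mathcal I=\beta\eta^2,\qquad w=\sqrt{\mathbb E_QD^2/\mathcal I},\qquad q=\alpha+w^2/2 .$$
On a linear function, $\mathbb E_{\rm lin}W=m\Delta=\mathcal I\alpha$.

The next lemma shows that the mean response of any rule is nearly affine in $s$, with a slope no larger than its noise $w$.

**Lemma 4.** There is a number $b$, depending only on the rule, with $|b|\le w$ and the following property. On the sphere with $s_0=s\le K$,
$$\mathbb EW=\mathcal I\,\big(\alpha-bs+O(B(1+sw))\big),\qquad\mathbb EW^2=\mathcal I\,\big(w^2+O(B(1+q))\big).$$
In addition, $|\mathbb E(MW)|\le C\|M\|_\infty\,\mathcal I\,(1+q)$ for every bounded $\mathcal F_m$-measurable $M$.

*Proof.* Let $\bar\Lambda$ be $\Lambda_1$ with every $r_t$ replaced by $1/n$, and set $b=-\mathbb E_Q(D\bar\Lambda)/\mathcal I$.

Under $Q$, the ranked steps are independent standard Gaussian vectors. They are also independent of the ordered scores, whose means are the $\nu_i$. In $\mathbb E_Q(D\bar\Lambda)$ we may therefore replace $\bar\Lambda$ by
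$$\frac1n\sum_{t,i}\nu_i\Big(\sum_{k<t}\langle\xi^\star_k,\xi_{t,i:\lambda}\rangle+\tfrac12\big(\|\xi_{t,i:\lambda}\|^2-n\big)\Big).$$
The individual inner products and centered squared norms in this sum are mutually orthogonal. Three kinds are also orthogonal to $D$:

- those with $i>\kappa$, since $D$ does not involve these steps;
- those with $t<m$, since $D$ is centered given the first $m$ iterations;
- inner products with $t-k\ge m$, since $D$ is a sum of functions that each involve at most $m$ consecutive iterations.

The remaining terms have total variance $\beta m(m-\frac12)/n\le\mathcal I$. The Cauchy–Schwarz inequality gives $|b|\le w$.

Apply Lemma 3 to $F=D$ on the sphere and on the linear function, and subtract. This yields
$$\mathbb EW-\mathcal I\alpha=\mathbb E_Q(D\Lambda_1)+O(B\mathcal I).$$
Since $|r_t-s/n|\le CBs/n$, the last bound of Lemma 3 shows that $\Lambda_1-s\bar\Lambda$ has $L^2(Q)$ norm at most $CBs\eta$. The formula for $\mathbb EW$ follows.

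Lemma 3 also gives $|\mathbb E_{\rm lin}D|\le C\mathcal I(w+B)$. As $w\le1+q$, it follows that $|\bar g|\le C\mathcal I(1+q)$. Now take $F=MD$, which has $Q$-mean zero, and $F=D^2$. We get
$$|\mathbb E(MD)|\le C\|M\|_\infty\,\mathcal I\,(w+B),\qquad|\mathbb ED^2-\mathcal Iw^2|\le CB\,\mathcal I\,(w+B).$$
The other two claims follow, because $W=\bar g+D$ and $|W^2-D^2|\le9B|\bar g|$. ∎

## 4 Convergence rate on the sphere for a given divergence rate

Lemma 4 suggests the result. Suppose that $\ln s$ were a stationary diffusion with drift $\alpha-bs$ and variance $w^2$ per unit time. Then $s$ would have mean $\alpha/b$ and variance $\alpha w^2/(2b^2)\ge\alpha/2$. The mean progress $\mathbb E(\gamma s-s^2/2)$ would be at most $\gamma^2/2-\alpha/4$. This is only a heuristic. The proof uses potential functions and needs neither a diffusion limit nor stationarity.

Fix $\varepsilon\in(0,1)$, and consider rules with
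$$B\le\delta,\qquad n\Delta\ge1/\delta,\qquad\alpha\ge\varepsilon.\tag{5}$$
Since $m\Delta\le B$, these conditions imply
$$n\ge\delta^{-2},\qquad\mathcal I\le\delta/\varepsilon,\qquad m/n\le\delta\,\mathcal I\alpha.\tag{6}$$
The first inequality does not use $\alpha\ge\varepsilon$.

Fix also $K\ge K_0$ and $C_\psi$. Let $\psi$ be a smooth function with
$$\psi'=0\text{ on }[1+\ln K,\infty),\qquad|\psi'|\le C_\psi/q,\qquad|\psi''(y)|+|\psi'''(y)|\le C_\psi e^y/q.\tag{7}$$
In this section, $o(1)$ tends to zero with $\delta$, uniformly once $\varepsilon$, $K$ and $C_\psi$ are fixed. Define
$$y_j=\ln s_{jm}+h(\mathbf B_{j-1}),\qquad\Psi_j=\ln R_{jm}+\frac{\psi(y_j)}{\beta m},$$
$$\mathcal D(s)=\frac{s^2}2-\gamma s+(\alpha-bs)\,\psi'(\ln s)+\frac{w^2}2\,\psi''(\ln s).$$

**Lemma 5.** For small $\delta$, for $j\ge1$ and with $s=s_{(j-1)m}$,
$$\frac nm\,\mathbb E(\Psi_{j+1}-\Psi_j\mid\mathcal F_{(j-1)m})\ge\begin{cases}\mathcal D(s)-o(1)\,(s+\alpha/q)&\text{if }s\le10K,\\ c_0/2&\text{if }s>10K.\end{cases}$$

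*Proof.* By periodicity we may take $j=1$.

Let first $s\le10K$. By (3), $s_t/s=O(1)$ for $t\le2m$. Lemma 1(ii) and (iv) then give $\mathbb E|\rho_t|\le C/n$. Hence $s_t/s\to1$ in probability, and so in every $L^p$. Using (ii) again,
$$\frac nm\,\mathbb E\ln(R_{2m}/R_m)=s^2/2-\gamma s+o(1)\,s.\tag{8}$$

Put $y=\ln s$ and $y'=y+\ln(\sigma_m/\sigma_0)+h(\mathbf B_0)$. Then $|y'-y|\le3B$ and
$$y_1=y'-\ln(R_m/R_0),\qquad y_2=y'+W-\ln(R_{2m}/R_0).$$
Dropping these two logarithms changes $\mathbb E(\psi(y_2)-\psi(y_1))$ by at most $Cm/(nq)$. By (6), this is $o(1)\,\mathcal I\alpha/q$. Taylor's formula gives
$$\psi(y'+W)-\psi(y')=\psi'(y)W+MW+\tfrac12(\psi''(y)+M')W^2,$$
where $M=\psi'(y')-\psi'(y)$ is $\mathcal F_m$-measurable and $|M|,|M'|\le CBs/q$. By Lemma 4 and $q\ge\alpha\ge\varepsilon$, the mean of this expression is
$$\mathcal I\,\Big((\alpha-bs)\psi'(y)+\tfrac12w^2\psi''(y)+o(1)(s+\alpha/q)\Big).$$
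Since $(n/m)\,\mathcal I/(\beta m)=1$, adding (8) proves the first case.

Let now $s>10K$. For $t\le2m$, the triangle inequality gives
$$1/s_t\le e^{2B}\Big(1/s+\frac1n\sum_{k<2m}\|\xi^\star_k\|\Big).$$
Outside an event of probability at most $Ne^{-n/2}$, all $N$ vectors have norm at most $2\sqrt n$. Then $s_t\ge5K$ throughout, because $\eta=o(1)$, and so $\psi(y_1)=\psi(y_2)$.

On the exceptional event, the same inequality bounds $|\psi(y_2)-\psi(y_1)|$ by $C(1+\sum_k\|\xi_k^\star\|/n)$. Its contribution is exponentially small in $n$. Finally, Lemma 1(iii) and (iv) give $n\mathbb E\rho_t\ge c_0-o(1)$ for each $t<2m$. ∎

Two choices of $\psi$ now yield the bound.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,\lambda)>0$ such that the following holds for all $n$ and $m$. Consider any rule with horizon $m$, amplitude at most $\delta$, and rate $\Delta\ge1/(\delta n)$ on linear functions. Then on the sphere, from every initial state, almost surely
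$$\varphi^+\le\max\Big(\frac{\gamma^2}2-\frac{n\Delta}{4\beta m},\,0\Big)+\varepsilon.\tag{9}$$
If moreover $\Delta\ge(2\gamma^2+\varepsilon)\beta m/n$, then almost surely $\|X_t\|\to\infty$ geometrically fast.

*Proof.* Lemma 1(ii) and (iii) give $n\mathbb E(\rho_t\mid\mathcal F_t)\ge-\gamma^2/2-o(1)$ for every value of $s_t$. By Lemma 2, $\varphi^+\le\gamma^2/2+o(1)$. This proves the theorem when $\alpha<\varepsilon$, so we may assume (5).

Let $\bar s=\sqrt{4\gamma^2+2\varepsilon}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

*Case 1: $q\ge\bar sb$.* This case contains every rule with $\alpha\ge2\gamma^2+\varepsilon$, because $q\ge w\sqrt{2\alpha}\ge b\sqrt{2\alpha}$. We show that $\varphi^+<0$.

Fix $A\in(\gamma,\bar s/2)$, put $\varepsilon_1=\min(A-\gamma,\frac12-A/\bar s)$, and take
$$\psi'(y)=\frac Aq\,(e^y+\varepsilon_1)\,\chi(y-\ln K).$$
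This satisfies (7). For $s\le K$,
$$\begin{aligned}\mathcal D(s)&=\Big(\frac12-\frac{Ab}q\Big)s^2+\Big(A-\gamma-\frac{\varepsilon_1Ab}q\Big)s+\frac{\varepsilon_1A\alpha}q\\&\ge\varepsilon_1\Big(s^2+\frac s2+\frac{A\alpha}q\Big).\end{aligned}$$
For $s\ge K$, we have $0\le\psi'\le A(s+\varepsilon_1)/q$ and $|\psi''|\le Cs/q$, with $C$ independent of $K$. As $w^2\le2q$, it follows that $\mathcal D(s)\ge\varepsilon_1s^2-Cs$. This exceeds $s+1$ if $K$ is large enough.

Now choose $\delta$ small. By Lemma 5, the drift of $\Psi_j$ is bounded below by a positive number that does not depend on the state. Since $\psi$ is bounded above, Lemma 2 gives $\liminf j^{-1}\ln R_{jm}>0$.

*Case 2: $q<\bar sb$.* From $\varepsilon\le q$ and $w^2/2\le q<\bar sw$ we obtain
$$\varepsilon/\bar s<b\le w<2\bar s,\qquad\varepsilon\le\alpha\le q<2\bar s^2.$$
For a small $\varepsilon_2>0$, put
$$A_1=\frac{1/2-\varepsilon_2}b,\qquad A_0=\frac{A_1q-\gamma}b,\qquad\chi_-(y)=\chi\big(\varepsilon_2(\ln\varepsilon_2-y)\big).$$
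The numbers $A_0$, $A_1$ and the constants below are bounded in terms of $\varepsilon$ and $\lambda$ alone. Take
$$\psi'(y)=\big(A_1e^y+A_0\chi_-(y)\big)\,\chi(y-\ln K).$$
Then $\psi$ is bounded, and it satisfies (7) with $C_\psi$ depending only on $\varepsilon,\lambda,\varepsilon_2,K$.

We have $|\chi_-'|\le C\varepsilon_2$, and $\chi_-(\ln s)=1$ for $s\ge\varepsilon_2$. Hence, for $s\le K$,
$$\begin{aligned}\mathcal D(s)&=\varepsilon_2s^2+A_0\alpha\chi_-+A_0bs(1-\chi_-)+\tfrac12A_0w^2\chi_-'\\&\ge\min(A_0\alpha,0)-C\varepsilon_2 .\end{aligned}$$
Using $b\le w$,
$$A_0\alpha=\frac12\Big(\frac\alpha b-\gamma\Big)^2-\frac{\gamma^2}2+\frac{\alpha w^2}{4b^2}-\frac{\varepsilon_2\alpha q}{b^2}\ \ge\ \frac\alpha4-\frac{\gamma^2}2-C\varepsilon_2 .$$
For $s\ge K$ we have $\mathcal D(s)\ge\varepsilon_2s^2-Cs$, which is positive when $K$ is large. Choose $\varepsilon_2$, then $K$, then $\delta$. Lemmas 5 and 2 give (9). ∎

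Taking $\varepsilon=1/2$ gives the first part of the next corollary. Inserting (2) into Theorem 1 gives the second.

**Corollary 1.**

(a) There are $\delta,C>0$, depending only on $\lambda$, such that every rule with horizon $m$, amplitude at most $\delta$ and $\Delta\ge Cm/n$ diverges geometrically on the sphere.

(b) For large $n$, the truncated and clipped CSA of Section 2 diverges geometrically on the sphere if $d_\sigma/c$ is a constant smaller than $\tanh(L/2)/(2L\gamma^2)$.

With $m=1$, part (a) shows that the order $1/n$ found in [5] without cumulation cannot be improved by any rule of small amplitude that converges on the sphere.

## 5 A rule that attains the bound

Let a horizon $m_0=m_0(n)$ with $1\ll m_0\ll\sqrt n$ be prescribed. In this section, $o(1)$ refers to $n\to\infty$. Choose integers $J\to\infty$ with $J\le\min(\sqrt{m_0},(\sqrt n/m_0)^{1/4})$, and put
$$\ell=\lfloor m_0/J\rfloor,\qquad m=J\ell,\qquad k=m-\ell,\qquad a=\sqrt\eta,\qquad\tau=\ell m/n .$$
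Then $m\le m_0$, $m\sim m_0$, $J\le\eta^{-1/4}$ and $\tau\le a^4$.

Fix a gain $\theta\in(0,2\gamma)$. Define a path and a weighted step by
$$p_t=\sum_{j=t-k}^{t-1}\xi_j^\star,\qquad\bar\xi_t=-\sum_{i=1}^\kappa\nu_i\,\xi_{t,i:\lambda}.$$
Split time into groups of $\ell$ iterations. The step-size stays constant within a group. At the end of the group it is multiplied by $e^G$, where
$$S=\frac\theta n\sum_{t\text{ in the group}}\langle p_t,\bar\xi_t\rangle,\qquad G=\max(-a,\min(S,a)).\tag{10}$$
This rule has horizon $m$ and amplitude $Ja\le\eta^{1/4}\to0$.

Like CSA [11], it responds to correlations between steps. Its weights are Arnold's recombination weights [1], used here only for the step-size. Updating a simplified CSA in phases was considered in [12].

Let $s_{\max}=\eta^{1/16}\sqrt{n/m}$, which tends to infinity. We examine the group $k,\dots,m-1$ conditionally on $\mathcal F_0$. Later groups are identical up to a time shift.

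**Lemma 6.** On the sphere, uniformly for $s_0=s\le s_{\max}$, we have $s_t/s=1+o(1)$ for $t\le m$, and
$$S=\theta\beta\tau(\gamma-s)+Y+o(\tau(1+s)).$$
Here $\mathbb E(Y\mid\mathcal F_k)=0$, $Y=O(\sqrt\tau)$ and $\mathbb EY^2\le(1+o(1))\theta^2\beta\tau$. On linear functions the same expansion holds with $s=0$.

*Proof.* The Gram matrix $\Gamma$ of the $\lambda m$ vectors satisfies $\|\Gamma/n-I\|_F=O(\eta)$. Hence, for every value of $s$,
$$\|p_t\|^2\le(1+o(1))mn\quad(k\le t<m),\qquad\|X_t-X_0\|=O(\sigma_0\sqrt{mn})\quad(t\le m).\tag{11}$$
For $s\le s_{\max}$ the last quantity is $o(R_0)$. Together with (3), this shows that $R_t/R_0$, its inverse and $s_t/s$ are all $1+o(1)$.

Expanding $X_t$ in the selected steps gives
$$\langle p_t,X_t\rangle=\sum_{j=t-k}^{t-1}\Big(R_j\langle\xi_j^\star,u_j\rangle+\sigma_j\|\xi_j^\star\|^2+\sigma_j\Big\langle\xi_j^\star,\sum_{i=t-k}^{j-1}\xi_i^\star\Big\rangle\Big).$$
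By Lemma 1(i) and Burkholder's inequality, $\sum_j\langle\xi_j^\star,u_j\rangle=-\gamma m+o(m)$. Also $\|\xi_j^\star\|^2=(1+o(1))n$. The last inner product is $O(\sqrt{mn})=o(n)$, because its second argument is $\mathcal F_j$-measurable and $\xi_j^\star$ is one of $\lambda$ fresh Gaussian vectors. Therefore
$$\langle p_t,u_t\rangle=m(s-\gamma)+o(m(1+s)).\tag{12}$$

Given $\mathcal F_t$, the law of $\bar\xi_t$ is invariant under orthogonal maps that fix $u_t$. By Lemma 1(i), its conditional mean is $-(\beta+o(1))u_t$. So the conditional means of the terms of $S$ add up to $\theta\beta\tau(\gamma-s)+o(\tau(1+s))$.

Let $Y$ be the remaining martingale. It has $\ell$ increments of size $O(\sqrt{m/n})$, so Burkholder's inequality gives $Y=O(\sqrt\tau)$. The same invariance gives
$$\mathbb E(\langle p_t,\bar\xi_t\rangle^2\mid\mathcal F_t)\le\frac{\|p_t\|^2\,\mathbb E(\|\bar\xi_t\|^2\mid\mathcal F_t)}{n-1}+C\langle p_t,u_t\rangle^2 .$$
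Here $\|\bar\xi_t\|^2$ is at most $\beta$ times the norm of the Gram matrix of iteration $t$, so its conditional mean is at most $(1+o(1))\beta n$. By (11), (12) and $s\le s_{\max}$, the right side has mean at most $(1+o(1))\beta mn$. Summing over the group bounds $\mathbb EY^2$.

On a linear function, $u_t$ is replaced by the fixed unit gradient. Then (12) with $s=0$ concerns a sum of i.i.d. variables, and the rest is unchanged. ∎

We can now show that Theorem 1 is sharp.

**Theorem 2.** For each $\theta\in(0,2\gamma)$, the rule (10) has rate
$$\Delta=(\theta\gamma+o(1))\,\frac{\beta m}n$$
on linear functions. On the sphere, from every initial state, almost surely
$$\varphi^\pm=\frac{\gamma^2}2-\frac{\theta\gamma}4+o(1),$$
with a deterministic bound on the error term.

*Proof.* Suppose that $s\le s_{\max}$ and $\theta\beta\tau s\le a/2$. Clipping is 1-Lipschitz. It changes $\theta\beta\tau(\gamma-s)+Y$ by at most
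$$|Y|\mathbf 1_{\{|Y|>a/2\}}\le8Y^4/a^3=O(\tau^2/a^3)=o(\tau).$$
Hence
$$G=\theta\beta\tau(\gamma-s)+Y+o(\tau(1+s)).\tag{13}$$
On linear functions this holds with $s=0$, and $\Delta=\mathbb EG/\ell$ gives the first claim.

Put $\varphi^*=\gamma^2/2-\theta\gamma/4$. Theorem 1 now gives $\varphi^+\le\varphi^*+o(1)$.

For the lower bound on $\varphi^-$, fix $\varepsilon>0$ and define
$$A=\frac{2\gamma-\theta}{4\theta}>0,\qquad\Phi(s)=\frac s{2\theta}+\varepsilon s^2-A\ln s,\qquad\Psi_j=\beta m\ln R_{j\ell}+\Phi(s_{j\ell}).$$
Write $s=s_0$, $s'=s_k$ and $P=\ln(R_m/R_k)$. The increment of $\Psi$ over our group is
$$U=(\beta m+A)P-AG+\frac{s'}{2\theta}\big(e^{G-P}-1\big)+\varepsilon s'^2\big(e^{2G-2P}-1\big).$$
We claim that, uniformly in the state at time $0$,
$$\mathbb EU\le\beta\tau\,(-\varphi^*+C\varepsilon+o(1)),\tag{14}$$
with $C$ independent of $\varepsilon$. Since $\Phi$ is bounded below, Lemma 2 applied to $-\Psi$ then gives $\varphi^-\ge\varphi^*-C\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, this proves the theorem.

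We prove (14) in three ranges of $s$. In all of them, (3) and Lemma 1(ii) give
$$e^{-P},\,e^{-2P}\le H,\qquad\mathbb E(P\mid\mathcal F_k)\le C\ell s'^2/n,\tag{15}$$
where $H=1+O(\ell/n)=1+o(\tau)$ is independent of $\mathcal F_k$.

*Range 1: $s\le s_{\max}$ and $\theta\beta\tau s\le a/2$.* From (13), $G^2=Y^2+o(\tau(1+s))$. Recall that $|G|\le a$, that $s'=s(1+o(1))$, and that $Y$ is centered given $\mathcal F_k$. Taylor's formula and (15) then give, for $i=1,2$,
$$\mathbb E\big(s'^i(e^{iG-iP}-1)\big)\le\beta\tau s^i\Big(i\theta(\gamma-s)+\frac{i^2\theta^2}2+o(1+s)\Big).$$
Also $\mathbb EG=\beta\tau(\theta(\gamma-s)+o(1+s))$. By Lemma 1(ii),
$$(\beta m+A)\,\mathbb EP\le\beta\tau\big(s^2/2-\gamma s+o(1+s^2)\big).$$
Add these estimates. By the choice of $A$, the terms in $s$ and $s^2$ without a factor $\varepsilon$ cancel, leaving
$$\frac{\mathbb EU}{\beta\tau}\le-\varphi^*+2\varepsilon\theta s^2(\gamma+\theta-s)+o(1+s^3).$$
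The negative cubic term absorbs the error for large $s$, and (14) follows.

*Range 2: $s\le s_{\max}$ and $\theta\beta\tau s>a/2$.* Here $s\to\infty$ and $\sqrt\tau=o(\tau s)$. By Lemma 6, $S/(\theta\beta\tau s)\to-1$ in probability. So $G\le-a/4$ with probability $1-o(1)$, while always $|G|\le a$.

The last term of $U$ therefore has mean at most $-(\frac12-o(1))\varepsilon as^2$. By (15), the other terms have mean at most $o(as^2)$. Since $\tau=o(a)$, this implies (14).

*Range 3: $s>s_{\max}$.* By (11),
$$1/s'\le e^{Ja}\big(1/s+O(\sqrt{m/n})\big)\le(1+o(1))/s_{\max}.$$
So $s'\ge s_{\max}/2$ with probability $1-o(1)$. With $x=s_{\max}^2/20$, this gives $\mathbb Es'^2\ge4x$.

For large $n$ we have $K_0^2\le x\le n$. Lemma 1(iii) for $s_t^2>x$, and (iv) otherwise, yield
$$\mathbb E(s_t^2e^{-2\rho_t}\mid\mathcal F_t)\le\Big(1+\frac Cn\Big)s_t^2-\frac{c_0x}n(s_t^2-x)\le2x+\Big(1-\frac{c_0x}{2n}\Big)(s_t^2-2x).$$
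The step-size is constant in the group, so this can be iterated $\ell$ times. With $\mu_n=1-(1-c_0x/(2n))^\ell$, we obtain
$$\mathbb E\big(s'^2(e^{-2P}-1)\big)\le-\mu_n(\mathbb Es'^2-2x)\le-\tfrac12\mu_n\mathbb Es'^2 .$$
The number $\mu_n$ is of order $\eta^{1/8}/J\ge\eta^{3/8}$, so $a=o(\mu_n)$. By (15), the factor $e^{2G}$ and the other terms of $U$ add at most $O(a)\,\mathbb Es'^2$. Thus $\mathbb EU\le-\varepsilon\mu_n\mathbb Es'^2/4$ for large $n$, which implies (14). ∎

## 6 Summary

For rules with horizon $1\ll m\ll\sqrt n$ and vanishing amplitude, Theorems 1 and 2 identify the best achievable pairs of rates. They form the segment
$$\varphi=\frac{\gamma^2}2-\frac{n\Delta}{4\beta m},\qquad0<\Delta<\frac{2\beta\gamma^2m}n .$$
Beyond its end, the ES diverges on the sphere.

For a rule that reads only the selected steps, the limit is $2\gamma^4m/n$. With $d_\sigma=1$ and $c\to0$, the rate (1) is asymptotically $\gamma^2/n$. It can thus be improved by a factor up to $2\gamma^2m$, and no further. An improvement by a factor $o(m)$ is compatible with the optimal convergence rate $\gamma^2/2$. Without cumulation, only a constant factor can be gained.

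The scale $m=\sqrt n$ is also visible in the variance formula of [5]. That formula bounds the relative standard deviation of the CSA increment below by a constant times $c\sqrt n$. This ratio can therefore vanish only if $c=o(n^{-1/2})$, and the condition $c\ll n^{-1/3}$ stated there does not suffice.

Our results apply to CSA after truncation of its path and clipping of its increment. They do not cover rules of large amplitude, self-adaptation, or rules that use other information, such as success rules and two-point adaptation. We have not determined the best rates for horizons of order $\sqrt n$ and above.
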